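# The Worst-Case Strong iISS Threshold of Proportional Flow Networks of Depth $d$ Is $d^{-2/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamical flow networks in which each node divides its service in proportion to the masses on its incoming links, a class that includes perfectly mixed multi-commodity networks. The exogenous inflow may vary arbitrarily, provided that the load it offers to each node stays below a level $\rho$. We determine, up to logarithmic factors, the largest $\rho$ that guarantees stability of all networks whose expected route lengths are at most $d$. If $\rho\le\kappa d^{-2/3}/\log^2d$, with $\kappa$ an absolute constant, then every such network with saturating service rates is Strong integral Input-to-State Stable (Strong iISS) with threshold $\rho$, whatever its size and topology. Conversely, for every large $d$ there is such a network whose state diverges although no load ever exceeds $O(d^{-2/3}\log^4d)$.

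**Index Terms:** dynamical flow networks, input-to-state stability, multi-commodity flows, adversarial queuing

## I. Introduction

Proportional sharing is a standard rule in macroscopic flow models. It describes commodities that are perfectly mixed on a road, signal controllers that split green time according to queue lengths, and the fluid behavior of processor sharing. For constant inflows, entropy Lyapunov functions show that the rule is stable whenever each node has load below one [3], [4]. Related multi-commodity models have been analyzed in their free-flow region [5].

Much less is known for time-varying inflows. Nilsson and Coogan [1] approached them through the Strong iISS property [2]. Their results allow cycles and several commodities, and guarantee stability when the *sum* of all loads stays below one. This condition deteriorates as the network grows, and they ask for tighter ones, based on time averages or on smaller parts of the network. The natural goal is a condition on each node separately.

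Node-wise conditions are central to adversarial queuing theory [6]. For packet routes of at most $d$ hops, a load of order $1/d$ is safe under every work-conserving discipline [7]; see also [8]. For first-in-first-out service, this order cannot be improved beyond logarithmic factors [9], and instability at arbitrarily low load persists when every session has its own rate bound [10]. To our knowledge, no node-wise guarantee of larger order than $1/d$ was known for proportional sharing.

In this paper, we show that the worst-case threshold for proportional sharing is $d^{-2/3}$, up to logarithmic factors. Stability comes from dispersion: mass that has passed $N$ queues with constant delays is spread over at least a fraction $N^{-1/2}$ of its age, and it can be refocused only if the queue lengths vary. Instability comes from a cascade of time scales in which just enough refocusing takes place. Both results concern the deterministic flow model. The unstable networks are very large, and a particular network may tolerate a much higher load.

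Section II introduces the model. Section III states the two main theorems and reduces the first to a property of a differential inclusion, which is established in Section IV. Section V constructs the unstable networks, and Section VI concludes.

### A. Notation

For vectors, $\|\cdot\|$ is the $\ell_1$ norm and $\mathbf 1$ is the all-one vector. The indicator of a set $B$ is $1_B$, and $\|e\|_1$ is the total variation of a measure $e$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants, while $C_{\mathcal G}$ may depend on the network. Constants may change between occurrences. The forward maximal function of $h$ is
$$Mh(s)=\sup_{D>0}\frac1D\int_s^{s+D}|h|.$$

## II. Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph, and let $\mathcal E_v$ be the set of links entering node $v$. Link $i$ holds mass $x_i\ge0$, and $X_v=\sum_{i\in\mathcal E_v}x_i$. A fraction $R_{ij}$ of the outflow of link $i$ continues to link $j$, where $R$ is substochastic. For a locally integrable inflow $\lambda(t)\ge0$, the dynamics is
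$$\dot x=\lambda-(I-R^T)f(x),\qquad f_i(x)=\frac{x_i}{X_v}\varphi_v(X_v),\quad i\in\mathcal E_v,\tag{1}$$
with $f_i(x)=0$ if $X_v=0$.

**Assumption 1.** The spectral radius of $R$ is less than one.

**Assumption 2.** Each service function $\varphi_v$ is Lipschitz, satisfies $\varphi_v(0)=0$ and $\varphi_v(X)>0$ for $X>0$, and tends to a capacity $c_v\in(0,\infty)$ as $X\to\infty$.

No monotonicity is assumed. The map $f$ is Lipschitz, so (1) is well posed.

**Remark 1.** The stability proof uses only that the sets $\mathcal E_v$ partition $\mathcal E$. It therefore covers the multi-commodity model of [1, Sec. V-B], with any number of commodities: let $v$ be a road, and let $\mathcal E_v$ index the commodities on it.

The network has *depth at most* $d$, where $d\ge2$, if
$$(I-R)^{-1}\mathbf 1\le d\,\mathbf 1 .$$
That is, mass starting on any link traverses at most $d$ links on average. The *load* offered to node $v$ is
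$$\varrho_v(\lambda)=\frac1{c_v}\sum_{i\in\mathcal E_v}\big((I-R^T)^{-1}\lambda\big)_i,$$
and we measure the size of an inflow by $\varrho(\lambda)=\max_v\varrho_v(\lambda)$. To allow for bursts, we call $\lambda$ a *$(\rho,b)$-inflow* if
$$c_v\int_s^t\varrho_v(\lambda(u))\,du\le\rho c_v(t-s)+b\qquad\text{for all }v\text{ and }0\le s\le t.\tag{2}$$
Condition (2) places no restriction on how demand moves between commodities over time.

## III. Strong iISS Property Under Node-Wise Load Conditions

We first give a sufficient condition, and then state that its exponent is optimal.

### A. Sufficient Condition

**Definition 1** ([2]). The network is *Strong iISS with threshold* $\rho$ if there are $\beta\in\mathcal{KL}$ and $\mu,\mu_1,\mu_2\in\mathcal K_\infty$ such that every solution satisfies
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\mu_1\Big(\int_0^t\mu_2\big(\varrho(\lambda(s))\big)ds\Big),$$
and, whenever $U=\operatorname{ess\,sup}_s\varrho(\lambda(s))<\rho$, also
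$$\|x(t)\|\le\beta(\|x(0)\|,t)+\mu(U).$$

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Let the network (1) satisfy Assumptions 1 and 2 and have depth at most $d$, and let*
$$0<\rho\le\frac{\kappa}{d^{2/3}\log^2d}.\tag{3}$$
*Then there are $\beta\in\mathcal{KL}$ and $C_{\mathcal G}$ such that, for every $b\ge0$ and every $(\rho,b)$-inflow,*
$$\|x(t)\|\le\beta(\|x(0)\|,t)+C_{\mathcal G}(1+b).\tag{4}$$
*Moreover, the network is Strong iISS with threshold $\rho$.*

The proof uses the fluid-limit method [11], [12]. A *fluid solution* consists of a Lipschitz function $x\ge0$ and measurable functions $\lambda,z\ge0$ on $[0,\infty)$, with $\lambda$ of compact support, such that almost everywhere
$$\dot x=\lambda-(I-R^T)z,\quad \varrho(\lambda)\le\rho,\quad z_i\le\sup\varphi_v,\quad z_i=\frac{c_vx_i}{X_v}\ \text{ if }X_v>0,\tag{5}$$
where $i\in\mathcal E_v$. Theorem 3 in Section IV shows that, under (3), there is a $T$ such that $x(T)=0$ for every fluid solution with $\|x(0)\|\le1$.

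*Proof of Theorem 1.* We claim that there is an $\bar r\ge1$ such that, for every $b$ and every $(\rho,b)$-inflow,
$$r\ge\max\{\|x(0)\|,\bar r(1+b)\}\quad\Longrightarrow\quad\|x(Tr)\|\le r/2.\tag{6}$$
Otherwise there are counterexamples $x^n$ with $r_n/(1+b_n)\to\infty$. Set their inflows to zero after time $Tr_n$, and divide both time and mass by $r_n$. The cumulative outflows are then uniformly Lipschitz. By (2), so are the cumulative inflows, up to an error $b_n/r_n\to0$. Hence these functions and the states converge locally uniformly along a subsequence.

On a compact interval where the limit has $X_v>0$, the outflows converge uniformly to $c_vx_i/X_v$. The limit is therefore a fluid solution with $\|x(0)\|\le1$ and $\|x(T)\|\ge1/2$, which is impossible.

Now put $r_k=\max\{2^{-k}\|x(0)\|,\bar r(1+b)\}$, $t_0=0$, and $t_{k+1}=t_k+Tr_k$. By (6), $\|x(t_k)\|\le r_k$. By (2), $\|x\|\le C_{\mathcal G}r_k$ on $[t_k,t_{k+1}]$. If $r_k>\bar r(1+b)$, then $t_{k+1}\le2T\|x(0)\|$. This gives (4) with $\beta(r,t)=C_{\mathcal G}\,re^{1-t/(2Tr)}$.

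Finally, $f_i(x)=0$ if and only if $x_i=0$, and $\liminf_{\|x\|\to\infty}\sum_if_i(x)>0$. Under these conditions and Assumption 1, [1, Thm. 1] gives Strong iISS with some threshold $U_0>0$. For $U_0\le U<\rho$, use (4) with $b=0$ and $C_{\mathcal G}\le C_{\mathcal G}U/U_0$. ∎

### B. Necessity of the Exponent

**Theorem 2.** *For every sufficiently large $d$ there is a network (1), with $\varphi_v(X)=\min\{X,c_v\}$, in which all mass follows fixed simple routes of at most $d$ links, and which has the following property. For some initial state and some inflow with*
$$\varrho(\lambda(t))\le C\,d^{-2/3}\log^4d\qquad\text{for all }t,$$
*the solution satisfies $\liminf_{t\to\infty}\|x(t)\|/t>0$.*

The proof is given in Section V. Let $\rho^*(d)$ be the supremum of the Strong iISS thresholds that are valid for all networks (1) of depth at most $d$ satisfying Assumptions 1 and 2. For large $d$, the two theorems give
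$$\kappa\,d^{-2/3}\log^{-2}d\ \le\ \rho^*(d)\ \le\ C\,d^{-2/3}\log^4d .$$

## IV. Differential Inclusion Dynamics

In (5), mass leaves a nonempty node at rate $1/\tau_v$, where $\tau_v=X_v/c_v$. We follow one particle through given functions $\tau_v$, and bound its contribution to congestion by quantities evaluated at its *injection time*. This is the time at which the load condition applies.

### A. A Single Node

A *delay function* is a Lipschitz function $\tau\ge0$ on $\mathbb R$ that is constant on $(-\infty,0]$, vanishes for large times, and satisfies $\alpha:=1+\dot\tau\ge0$. The components of $B=\{\tau>0\}$ are its *busy intervals*. Put
$$\theta=\tau(0),\qquad\epsilon=M\dot\tau(0).$$

A particle arriving at a time $u\notin B$ leaves at once. If $u\in B$, it leaves at a time $t>u$ in the same busy interval, with density
$$k(u,t)=\frac1{\tau(t)}e^{-\int_u^t1/\tau}=\frac1{\tau(u)}e^{-\int_u^t\alpha/\tau}.\tag{7}$$
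This is a probability density, since $\int1/\tau$ diverges at the end of the interval. Let $\mathsf P$ be the resulting map from arrival measures to departure measures. For a bounded density $y$, the density $z=\mathsf Py$ solves $z+(\tau z)'=y$. Define
$$\mathsf Ar=\mathsf P(\alpha r).$$

Below, $r\ge0$ is bounded and has compact support in $[0,\infty)$. It is *unimodal* if its superlevel sets are intervals. Let
$$\|r\|_*=\int_0^\infty\operatorname*{ess\,sup}_{u\ge t}r(u)\,dt$$
be the mass of its least nonincreasing majorant. This majorant is a mixture of functions $1_{[0,D]}$, so
$$\int r|h|\le\|r\|_*\,Mh(0).\tag{8}$$

**Proposition 1.** *Let $E_\theta$ be the exponential law with mean $\theta$, with $E_0=\delta_0$.*

1. *$\|\mathsf Ar\|_\infty\le\|r\|_\infty$, and $\mathsf A$ preserves unimodality.*
2. *$\|\mathsf Ar\|_*\le(2+\epsilon)\|r\|_*$.*
3. *If $r$ is unimodal, then $\mathsf Ar=E_\theta*(r+e)$ for a measure $e$ with $\|e\|_1\le\epsilon(\|r\|_*+3\|\mathsf Ar\|_*)$.*

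*Proof.* Write $\tilde r=\mathsf Ar$. Outside $B$ we have $\tilde r=r$. For $t\in B$, formula (7) shows that $\alpha(u)k(u,t)$ is a probability density in $u$. Thus $\tilde r(t)$ is an average of values of $r$ on $(-\infty,t]$. Likewise, for any $t'<t$, it is an average of $\tilde r(t')$ and values of $r$ on $(t',t]$.

The first property gives the supremum bound. Suppose that $t_1<t_2<t_3$ and $\tilde r(t_2)\le\ell<\min\{\tilde r(t_1),\tilde r(t_3)\}$. Then $r>\ell$ somewhere in $(-\infty,t_1]$, $r\le\ell$ somewhere in $(t_1,t_2]$, and $r>\ell$ somewhere in $(t_2,t_3]$. So $r$ is not unimodal, which proves part 1.

Since $\|\cdot\|_*$ is monotone and sublinear, it suffices to prove part 2 for $r=1_{[0,D]}$. Then $\tilde r\le1$, and $\tilde r$ is nonincreasing after $D$. Hence $\|\tilde r\|_*\le D+\int\alpha r\le(2+\epsilon)D$.

For part 3, rewrite $\tilde r+(\tau\tilde r)'=\alpha r$ as an identity of measures:
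$$\tilde r+\theta\tilde r'=r+e,\qquad e=\dot\tau(r-\tilde r)-(\tau-\theta)\tilde r'.$$
The first term of $e$ is bounded by (8). For the second, $|\tau(t)-\theta|\le\epsilon t$ for $t\ge0$. If $a_\ell\le b_\ell$ are the endpoints of $\{\tilde r>\ell\}$, then
$$\int t\,|d\tilde r|=\int_0^{\|\tilde r\|_\infty}(a_\ell+b_\ell)\,d\ell\le2\|\tilde r\|_* .\qquad∎$$

### B. A Single Route

Consider delay functions $\tau_1,\dots,\tau_n$, with the objects above indexed accordingly. Fix $K\ge1$ and define the *price* of hop $j$ by
$$\pi_j=K^{-2}1_{B_j}(0)+2000K\epsilon_j .\tag{9}$$
The next estimate is the main step. It holds however different the scales of the $\theta_j$ are.

**Proposition 2.** *If $\sum_j\pi_j\le1$, then $\|\mathsf A_n\cdots\mathsf A_1r\|_*\le50K\|r\|_*$.*

*Proof.* It suffices to consider $r_0=D^{-1}1_{[0,D]}$. The functions $r_j=\mathsf A_jr_{j-1}$ are unimodal. Assume inductively that $\|r_j\|_*\le50K$ for $j<n$. By Proposition 1, $\|r_n\|_*\le150K$, and the error measures satisfy
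$$\sum_{l\le n}\|e_l\|_1\le500K\sum_l\epsilon_l\le\tfrac14 .$$
With $E_{l,j}=E_{\theta_l}*\dots*E_{\theta_j}$, we have
$$r_j=E_{1,j}*r_0+\sum_{l\le j}E_{l,j}*e_l .\tag{10}$$

A log-concave probability density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ [13, Lemma 5.5]. If $\theta_j>0$, then $E_{l,j}$ has such a density, with variance $V_{l,j}=\theta_l^2+\dots+\theta_j^2$. Since the suprema of the $r_j$ do not increase, for each such $j$,
$$\|r_n\|_\infty\le\|r_j\|_\infty\le V_{1,j}^{-1/2}+\sum_{l\le j}\|e_l\|_1V_{l,j}^{-1/2}.$$
Put $V=V_{1,n}$. Multiply by $\theta_j^2$, sum over these $j$, and use $\sum_{j\ge l}\theta_j^2V_{l,j}^{-1/2}\le2\sqrt V$. This yields
$$\sqrt V\,\|r_n\|_\infty\le\tfrac52 .$$

Let $H=D+2\sum_j\theta_j$. At most $K^2$ of the $\theta_j$ are nonzero, so $H\le D+2K\sqrt V$. As $D\|r_n\|_\infty\le1$, we get $H\|r_n\|_\infty\le1+5K$.

By (10) and Markov's inequality, $\int_0^Hr_n\ge1/4$ and $\int r_n\le5/4$. The interval $\{r_n>1/(5H)\}$ therefore meets $[0,H]$ and has length less than $7H$. Thus $r_n$ is nonincreasing after $8H$, and
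$$\|r_n\|_*\le8H\|r_n\|_\infty+\tfrac54\le50K.\qquad∎$$

Now let a particle arrive at the first node at time $t_0=0$ and pass the $n$ nodes in order, leaving node $j$ at time $t_j$.

**Proposition 3.** *Suppose that $\theta_1>0$ and that $\tau_1$ is differentiable at $0$. Then*
$$\mathbb E\sum_{j=1}^n\log\alpha_j(t_{j-1})\le3\log(100K)\sum_{j=1}^n\pi_j,\tag{11}$$
$$\mathbb P(t_{j-1}\in B_j)\le50K\,M1_{B_j}(0)+\sum_{l<j}\pi_l .\tag{12}$$
*Here the derivative at $0$ is taken from the right. Without the differentiability assumption,*
$$\mathbb E\sum_{j=2}^n\log\alpha_j(t_{j-1})\le\sum_{j=2}^n\log(2+\epsilon_j).\tag{13}$$

*Proof.* Let $q_j$ be the density of $t_j$. By (7), $q_1$ is nonincreasing on $[0,\infty)$, so $\|q_1\|_*=1$. Put $r_1=q_1$ and $r_j=\mathsf A_jr_{j-1}$. Then $r_j$ is the density of $t_j$ weighted by $\prod_{l=2}^j\alpha_l(t_{l-1})$. We apply Jensen's inequality to this weight, as is done with exponential work averages in statistical physics [14]:
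$$\mathbb E\sum_{j\ge2}\log\alpha_j(t_{j-1})\le\log\int r_n\le\log\|r_n\|_* .$$
Proposition 1 now gives (13).

For (11), note that $\log\alpha_1(0)\le\epsilon_1$, and let $\Pi=\sum_j\pi_j$. If $\Pi\le1$, then (8) and Proposition 2 give
$$\int r_n=1+\sum_{j\ge2}\int\dot\tau_jr_{j-1}\le1+50K\sum_{j\ge2}\epsilon_j,$$
which suffices. If $\Pi>1$, divide hops $2,\dots,n$ into blocks, ending a block as soon as its price exceeds one. There are at most $2\Pi$ blocks. By Propositions 1 and 2, a block with last hop $j$ multiplies $\|\cdot\|_*$ by at most $50K(2+\epsilon_j)\le100Ke^{\epsilon_j}$. This proves (11).

Inequality (12) is trivial if $j=1$ or $\sum_{l<j}\pi_l>1$. Otherwise, the identity
$$r_l-q_l=\mathsf P_l(r_{l-1}-q_{l-1}+\dot\tau_lr_{l-1})$$
gives $\|r_{j-1}-q_{j-1}\|_1\le50K\sum_{l<j}\epsilon_l\le\sum_{l<j}\pi_l$. Also, $\int_{B_j}r_{j-1}\le50K\,M1_{B_j}(0)$ by (8). ∎

### C. The Whole Network

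**Theorem 3.** *Under the hypotheses of Theorem 1, with $\kappa$ small enough, there is a $T$ such that every fluid solution with $\|x(0)\|\le1$ vanishes on $[T,\infty)$.*

*Proof.* Once $\lambda$ has vanished, the function $\mathbf 1^T(I-R^T)^{-1}x$ of [1] decreases at rate at least $\min_vc_v$ until $x=0$. So $x$ and $z$ have compact support.

Let $\tau_v=X_v/c_v$, $\alpha_v=1+\dot\tau_v$, and $B_v=\{t\ge0:\tau_v(t)>0\}$. Then $|\dot\tau_v|\le C_{\mathcal G}$. Almost everywhere on $B_v$, the total inflow to $v$ is $c_v\alpha_v\ge0$. Almost everywhere outside $B_v$, $\alpha_v=1$. With $\eta(u)=(1+u)\log(1+u)-u$, define
$$\mathcal B=\sum_vc_v|B_v|,\qquad\mathcal H=\sum_vc_v\int_0^\infty\eta(\dot\tau_v).$$

*Particle representation.* Let $y=\lambda+R^Tz$. Solving $\dot x_i=y_i-x_i/\tau_v$ on each busy interval, and using $z_i=y_i$ almost everywhere else, gives
$$z_i=\mathsf P_v\big(y_i+x_i(0)\delta_0\big).$$
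Iterating these two identities converges in $L^1$ by Assumption 1. Hence the flow is the superposition of particles that start according to $\lambda_i(s)\,ds+x_i(0)\delta_0$, draw a route from $R$, and pass its nodes according to (7).

Credit each arrival at node $v$ at time $t$ with $\log\alpha_v(t)+1_{B_v}(t)/d$. Being present at time zero does not count as an arrival. Since $\int\dot\tau_v=-\tau_v(0)$, the total credit is
$$\sum_vc_v\int_{B_v}\alpha_v\Big(\log\alpha_v+\frac1d\Big)=\mathcal H+\frac{\mathcal B}d-\Big(1+\frac1d\Big)\|x(0)\|.\tag{14}$$
By (13), the particles that are initially present earn at most $C_{\mathcal G}\|x(0)\|$.

*Injected particles.* Consider a particle injected at a time $s>0$ at which all $\tau_v$ are differentiable. It suffers no delay and earns nothing until the first node of its route with $\tau_v(s)>0$. Call that hop and all later ones *active*. Proposition 3 applies to the active hops, with $s$ as the time origin, since values before $s$ play no role.

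For functions $h_v\ge0$, let $\langle h\rangle$ be the integral, over all injected particles, of the sum of $h_v(s)$ over their active hops. The load condition and the depth bound give
$$\langle h\rangle\le\rho\sum_vc_v\int h_v,\qquad\langle1\rangle\le d\,\langle1_B\rangle\le d\rho\mathcal B .\tag{15}$$

Take $K=d^{1/6}$. When (12) is summed over $j$, each $\pi_l$ is multiplied by the number of later hops. Given the route up to hop $l$, this number has mean at most $d$. So (11), (12), and (14) yield
$$\mathcal H+\frac{\mathcal B}d\le C_{\mathcal G}\|x(0)\|+C\log d\,\Big(\frac{\langle1_B\rangle}{K^2}+K\langle M\dot\tau\rangle\Big)+\frac{CK}d\langle M1_B\rangle .\tag{16}$$

The Hardy–Littlewood inequality gives $|\{Mh>\ell\}|\le\frac2\ell\int_{|h|>\ell/2}|h|$. Integrate it over $\ell>d^{-2}$, and apply (15) to $Mh\le d^{-2}+(Mh-d^{-2})^+$. We obtain
$$\langle Mh\rangle\le\frac{\rho\mathcal B}d+C\rho\log d\sum_vc_v\int|h_v|\log(e+|h_v|).\tag{17}$$

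We have $\eta(u)\ge u^2/3$ on $[-1,1]$ and $\eta(u)\ge u\log(e+u)/C$ on $[1,\infty)$. Hence, for every sufficiently small $\mu>0$,
$$\mu|u|\log(e+|u|)\le\eta(u)+3\mu^2\qquad(u\ge-1).$$
Insert (17) into (16), and apply this inequality on each $B_v$ with $\mu=C\rho K\log^2d$. The term $\mathcal H$ cancels, leaving
$$\frac{\mathcal B}d\le C_{\mathcal G}\|x(0)\|+C\Big(\frac{\rho\log d}{K^2}+\rho^2K^2\log^4d+\frac{\rho K\log d}d\Big)\mathcal B .$$

By (3), the last term is at most $\mathcal B/(2d)$ when $\kappa$ is small. Thus $\mathcal B\le C_{\mathcal G}\|x(0)\|$. If $\|x(0)\|\le1$, the network is therefore empty at some time before $T=1+C_{\mathcal G}/\min_vc_v$. The same estimate, started at that time, shows that it remains empty. ∎

## V. An Unstable Family of Networks

This section proves Theorem 2. We prescribe the delay functions and then design traffic that produces them. Old mass in narrow bursts can saturate a node while offering it little load. Bursts widen as they travel, and one burst can be narrowed at the expense of another. The construction balances these exchanges over many time scales.

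Let $K$ be a large integer. We use routes of at most $d=7K^6$ links and loads $O(K^{-4}\log^4K)$, which proves the theorem for all large $d$.

### A. Steering a Burst

Let $\psi(u)=u^2(1-u)^3$, and note that $\psi'\le0$ outside $[0,1]$. A node of *type* $(W,\sigma)$, with $\sigma$ small, has the $C^1$ delay profile
$$\tau(t)=\sigma W\psi(t/W)\,1_{[0,W]}(t).$$
A node with *phase* $\phi$ uses $\tau(\cdot-\phi)$. A *bypass* node has $\tau\equiv0$.

Let $\Delta(t)$ be the mean sojourn time under (7) of a particle arriving at time $t$, for phase zero. The sojourn time is stochastically dominated by an exponential variable with mean $\sigma W$. Also, $\tau\ge\sigma W/C$ on $[W/4,3W/4]$. Hence $\int\Delta\asymp\sigma W^2$.

Put $p=11\log K$ and $\Lambda=C_1p^3$. The absolute constants $C_1$ (large) and $c_1$ (small) are fixed in the next proof. A *plan* consists of a mass $m$ and at most $d$ hops. Hop $j$ has a type $(W_j,\sigma_j)$ and a *gain* $g_j$, and it leads from a *radius* $w_j$ to a radius $w_{j+1}$, subject to
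$$|g_j|\le c_1\sigma_j,\qquad w_j\le W_j,\qquad w_{j+1}^2\ge e^{2g_j}w_j^2+\Lambda\sigma_j^2W_j^2 .\tag{18}$$
The first $n_0$ hops are *entry hops*. They have a common type and satisfy $w_j\ge e\sigma_jW_j$. The *age* of the plan is $D=n_0\sigma_1W_1$, and the *weight* of hop $j$ is $\omega_j=m\min\{1,j/n_0\}$.

A finite family of plans is *balanced* if $\sum\omega_jg_j=0$ for each type. Here and in the next proposition, sums run over all hops of that type in all plans.

**Proposition 4.** *For a balanced family, each plan can be assigned a random injection time and a random route such that the following holds for every type $(W,\sigma)$. Let $Y$ be the density of arrival time minus phase, and $L$ the density of injection time minus phase, both summed over all visits to that type and weighted by the masses $m$. With $\bar c=\sum\omega_j/(8W)$,*
$$Y\le\bar c\,(1+\dot\tau+CK^{-5})\ \text{ on }\mathbb R,\qquad Y\ge\bar c\,(1+\dot\tau-CK^{-5})\ \text{ on }[0,W],\tag{19}$$
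$$\frac L{\bar c}\le C\,\frac{\sum m\min\{1,W/D\}}{\sum\omega_j}.\tag{20}$$

*Proof.* For each plan we define, recursively, times $\bar t_j$ with $\bar t_1=0$ and sub-probability densities $\nu_j$.

A particle chooses its first hop $J$ uniformly in $\{1,\dots,n_0\}$. It is injected at $\bar t_J$ plus an independent offset with the symmetric triangular density on $[0,\sigma_1W_1]$. At hop $j\ge J$, it visits a node of the prescribed type with phase $\bar t_j+\Theta_j$, where $\Theta_j$ is drawn independently from $\nu_j$. With the remaining probability, it visits a bypass node. Let $\xi_j$ be its arrival time minus $\bar t_j$, and let
$$G_j=\{J\le j\text{ and }|\xi_l|\le w_l\text{ for }J\le l\le j\}.$$

*Choice of phases.* Write $(W,\sigma)$ for the type of hop $j$, and put $\beta_j=8W^2g_j/\int\Delta=O(c_1)$. Define a polynomial $Q_j$ by
$$\mathbb E\big[Q_j(\xi_j/W-u)\mid G_j\big]=1-\beta_ju+\sigma\psi'(u).\tag{21}$$
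On polynomials of degree at most four, the map on the left is triangular, with diagonal entries $\pm1$ and bounded coefficients. Hence
$$Q_j(u)=1+\beta_j\big(u-\mathbb E[\xi_j/W\mid G_j]\big)+\sigma\tilde Q_j(u),$$
where $\tilde Q_j$ has bounded coefficients. For $c_1$ and $\sigma$ small, $1/2\le Q_j\le2$ on $[-4,4]$. Set
$$\nu_j(\vartheta)=\frac{Q_j(\vartheta/W)}{8W}\,1_{[-2W,2W]}(\vartheta).$$

The mean sojourn time given $\xi_j=\xi$ is $\mu_j(\xi)=\int\nu_j(\xi-t)\Delta(t)\,dt$. For $|\xi|\le W$, it satisfies $\mu_j(\xi)\asymp\sigma W$ and $\mu_j'(\xi)=g_j+O(\sigma^2)$. Set $\bar t_{j+1}=\bar t_j+\mu_j(0)$.

*Confinement.* On $G_j$, we have $\xi_{j+1}=F_j(\xi_j)+\zeta_j$, where
$$|F_j(\xi)|\le(e^{g_j}+C\sigma^2)|\xi|,$$
and $\zeta_j$ has conditional mean zero and conditional $L^p$ norm at most $Cp\sigma W$. Rio's inequality [15, Prop. 2.1] states that $\|S+S'\|_p^2\le\|S\|_p^2+(p-1)\|S'\|_p^2$ when $p>2$ and $\mathbb E[S'\mid S]=0$. Conditionally on $J$, it gives
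$$\|\xi_{j+1}1_{G_j}\|_p^2\le e^{2g_j}\|\xi_j1_{G_j}\|_p^2+Cp^3\sigma^2W^2 .$$

Since $|\xi_J|\le w_J/e$, induction and (18) give $\|\xi_{j+1}1_{G_j}\|_p\le w_{j+1}/e$ if $C_1$ is large. By Markov's inequality,
$$\mathbb P(G_j\mid J\le j)\ge1-de^{-p}=1-7K^{-5}.$$
In particular, the conditioning in (21) is legitimate at each step.

*Arrivals.* Hop $j$ contributes
$$\omega_j\Big(\mathbb E[\nu_j(\xi_j-t)\mid G_j]+O(K^{-5}/W)\Big)$$
to $Y(t)$. For $|t|\le W$, the expectation equals $(1-\beta_jt/W+\sigma\psi'(t/W))/(8W)$. For $|t|\le3W$, it is at most this value, because $Q_j>0$ on $[-4,4]$. For $|t|>3W$, it is zero. Balance gives $\sum\omega_j\beta_j=0$, and (19) follows.

*Loads.* During the entry hops, $\bar t_{j+1}-\bar t_j\asymp\sigma_1W_1$. So the injection time has density at most $C/D$. It is independent of $\Theta_j$, whose density is at most $C/W$. Each hop therefore contributes at most $Cm/\max\{W,D\}$ to $L$, which gives (20). ∎

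### B. A Balanced Cascade

Set
$$\sigma=\frac{K^{-3}}{10\sqrt\Lambda},\qquad N=\lceil2\Lambda K^2\rceil,\qquad\bar k=\lceil\log_2(60N)\rceil,\qquad n_1=\Big\lceil\frac{4\log K}{c_1\sigma}\Big\rceil .$$
From now on, $W_k=K^{-k}$. Type $k$ is $(W_k,\sigma)$, for $0\le k\le\bar k+5$. One further type, denoted $*$, is $(1,K^{-2})$.

Unless stated otherwise, we prescribe the radii and give a hop of type $(W,\sigma')$ the gain
$$g_j=\log(w_{j+1}/w_j)-\Lambda(\sigma'W/w_{j+1})^2 .$$
The last condition in (18) then holds, because $e^{-2u}+u\le1$ for $0\le u\le1/2$. We use two building blocks.

- A *move* from $w$ to $w'$ consists of $n_1$ hops of one type, with radii in geometric progression. Its radii will lie in $[e^{-2}W_{k+1},W_k]$ for type $k$, and in $[e^{-1},1]$ for type $*$. The subtracted term in $g_j$ is then $O(\Lambda K^{-4})$. So (18) holds, and the total gain is at least $\log(w'/w)-K^{-1/2}$.
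- A *stay* of type $k$ consists of $K^6$ hops at radius $W_k$. It satisfies (18) and has total gain $-1/100$.

**Plan $k$,** for $0\le k\le\bar k$, has mass $2^k$ and consists of:

1. $K^2$ entry hops of type $k$ with gain zero, from radius $W_{k+2}/10$ to radius $e^{-1}W_{k+2}$. This is compatible with (18), since $K^2\Lambda\sigma^2W_k^2=W_{k+2}^2/100$.
2. Moves of types $k+2$, $k+3$, $k+4$, $k+5$, ending at $e^{-3/4}W_{k+3}$, $e^{-1/2}W_{k+4}$, $e^{-1/4}W_{k+5}$, and $W_{k+5}$, respectively.
3. A stay of type $k+5$.
4. Moves of types $k+4$, $k+3$, $k+2$, ending at $W_{k+4}$, $W_{k+3}$, and $W_{k+2}$.

On each of the types $k+2,\dots,k+5$, the logarithms add up to $1/4$. The plan thus contributes a weighted gain of at least $2^k/5$ to each of them.

**Plan $*$** has mass one. It begins with $K^6$ entry hops of type $*$ at radius one, of total gain $-\Lambda K^2$. It then makes $N$ round trips, each consisting of:

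1. For $k=0,\dots,\bar k-1$, a move of type $k$ from $W_k$ to $W_{k+1}$.
2. A move of type $\bar k$ ending at $e^{-2}W_{\bar k}$.
3. For $k=\bar k-1,\dots,0$, a move of type $k$ ending at $e^{-1-k/\bar k}W_k$.
4. A move of type $*$ ending at radius one.

During the first descent, it also makes one stay of each of the types $0,\dots,4$. Its length is $6K^6+N(2\bar k+2)n_1\le7K^6$. The other plans are shorter.

*Balance.* A round trip gains at least $1/2$ on type $*$, at least $1/(2\bar k)$ on each type $k<\bar k$, and at least $-3$ on type $\bar k$. The round trips therefore pay for the entry hops and the five stays. Their deficit on type $\bar k$ is covered by plan $\bar k-2$, since $2^{\bar k-2}/5\ge3N$.

Thus $\sum\omega_jg_j\ge0$ for every type. Multiply the positive gains of each type by a common factor in $[0,1]$ to obtain equality. This preserves (18).

*Loads.* Because of the stays, type $k$ has total weight at least $2^{k-5}K^6$. Type $*$ has total weight at least $K^6/2$.

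Plan $*$ has age $K^4$, so it contributes at most $7K^2$ to any numerator in (20). Plan $k$ has age $W_k/(10K\sqrt\Lambda)$, and its contributions are as follows.

| Type | Number of hops | Bound on $\min\{1,W/D\}$ | Contribution |
|---|---|---|---|
| $k$ | $K^2$ | $1$ | $2^kK^2$ |
| $k+2,\ k+3,\ k+4$ | $2n_1$ | $10\sqrt\Lambda\,K^{-1}$ | $O(2^kK^2\Lambda\log K)$ |
| $k+5$ | $K^6+n_1$ | $10\sqrt\Lambda\,K^{-4}$ | $O(2^kK^2\sqrt\Lambda)$ |

Hence, for every type,
$$L\le C\bar c\,K^{-4}\log^4K.\tag{22}$$

### C. Proof of Theorem 2

*A finite network.* For a $C^1$ profile, a change of variables in (7) gives
$$\mathsf Py(s)=\int_0^\infty y(S_u)\exp\Big(-\int_0^u\big(1+\dot\tau(S_{u'})\big)du'\Big)du,\qquad\frac{dS_u}{du}=-\tau(S_u),\quad S_0=s.\tag{23}$$
This also holds where $\tau(s)=0$. Our profiles have $1+\dot\tau\ge1/2$. So, given $J$ and the route, the arrival densities are continuous, and they depend continuously on the phases in the supremum norm.

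Round all phases to $n^{-1}\mathbb Z$. For large $n$, the bounds (19) and (22) persist with larger constants, and each plan has finitely many realizations of $J$ and the route. Repeat all profiles and injection densities periodically, with an integer period $T_0$ so large that different periods do not interact. Let $\Gamma=n^{-1}\mathbb Z/T_0\mathbb Z$.

At each position in $\mathbb Z/d\mathbb Z$, place one node for each type and each phase in $\Gamma$, and one bypass node. Create a route for each plan, realization, shift $\ell\in\Gamma$, and position $i$. Its hop $j$ uses position $i+j$, with the phase shifted by $\ell$. Its inflow is the injection density shifted by $\ell$, multiplied by $m/d$ and by the probability of the realization.

These routes are simple. Each has its own chain of links, starting from an auxiliary source node, which defines $R$. Every node also receives a one-hop link from the source, used for cross traffic.

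A given non-bypass hop of a given realization reaches a given node of its type for exactly one pair $(\ell,i)$. So a node with phase $\phi$ has arrival rate $Y(s-\phi)$ and offered rate $L(s-\phi)$ at time $s$. Give it the capacity $c=\bar c+\delta$, where $\delta=\bar cK^{-4}$. By (19) and continuity, there is an $s_0>0$ such that
$$c(1+\dot\tau)-Y\ge\delta/2\ \text{ everywhere},\qquad c(1+\dot\tau)-Y\le2\delta\ \text{ on }[-s_0,W].\tag{24}$$

*Growth.* Fix a small $\gamma>0$, and let physical time be $t=e^{\gamma s}/\gamma$, for $s\ge0$. Keep the route inflow rates as the same functions of $s$, so that the loads are unchanged. For a node $v$ with phase $\phi$, put
$$\tau_v(t)=1+e^{\gamma s}\tau(s-\phi),\qquad\text{so that}\qquad\frac{d\tau_v}{dt}=(\dot\tau+\gamma\tau)(s-\phi).$$

Consider the *linear* system, started from zero, in which link $i\in\mathcal E_v$ has outflow $z_i=x_i/\tau_v(t)$. If $y_i$ is the inflow to a route link, then
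$$(e^{-\gamma s}+\tau)\frac{dz_i}{ds}=y_i-(1+\dot\tau+\gamma\tau)z_i,$$
with the profile evaluated at $s-\phi$. In particular, $0\le z_i\le2\sup y_i$.

Integrate this equation along $dS_u/du=-e^{-\gamma S_u}-\tau(S_u-\phi)$ for $0\le u\le u_0$. The result is the analogue of (23) truncated at $u_0$, with a remainder of at most $e^{-u_0/2}\sup z_i$. For fixed $u_0$, the characteristic and the exponent converge uniformly to those in (23) when first $s\to\infty$ and then $\gamma\to0$.

By induction along each route, all route flows are therefore as close as we wish to their periodic counterparts, for $\gamma$ small and all large $s$. Fix $\gamma$ so that, by (24), the total route arrival rate $Y_v(t)$ eventually satisfies
$$\lambda_v^\circ(t):=c\Big(1+\frac{d\tau_v}{dt}\Big)-Y_v(t)>0,$$
with $\lambda_v^\circ\le3\delta$ whenever $s-\phi\in[-s_0,W]$ modulo $T_0$.

*Closing the loop.* For $\varphi_v(X)=\min\{X,c\}$, the outflows in (1) are $x_i/\max\{1,X_v/c\}$. The linear system thus solves (1) as soon as
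$$\max\{1,X_v(t)/c\}=\tau_v(t)\qquad\text{for every }v.\tag{25}$$
At bypass nodes, masses and offered rates are bounded. Large capacities therefore ensure both (25) and the load bound.

At any other node, we enforce (25) by cross traffic, which does not affect the route flows of the linear system. Start at a late time at which $s-\phi\notin[-s_0,W]$ modulo $T_0$. Then $X_v$ equals the total route outflow. This is close to $Y(s-\phi)\le c-\delta/2$, so $X_v\le c$. In every subsequent period, choose the cross inflow as follows.

- For $s-\phi\in[-s_0,0]$, use $\lambda_v^\circ+\delta$ until $X_v=c$, and $\lambda_v^\circ$ afterwards. In the first stage $\dot X_v=c+\delta-X_v\ge\delta$. It lasts at most $c/\delta$, while the physical length of the window tends to infinity. In the second stage $X_v$ remains equal to $c$.
- For $s-\phi\in[0,W]$, use $\lambda_v^\circ$. Then $X_v=c\tau_v$ solves the mass balance of the node.
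- At all other times, use zero. Since $Y_v<c$, we keep $X_v\le c$.

From some time on, (25) holds at every node, and we take that time as the initial time. The cross inflow lies in $[0,4\delta]$, so by (22) every load is $O(K^{-4}\log^4K)$ at all times.

Finally, since $\Gamma$ is a fine grid, at each $s$ some node of type $*$ has $\tau(s-\phi)$ above a fixed positive number. Its mass is at least a fixed multiple of $e^{\gamma s}=\gamma t$. ∎

**Remark 2.** In the interpretation of Remark 1, this network is a ring of $d$ segments, each made of parallel roads, with one commodity per route. Theorem 2 thus also holds for perfectly mixed multi-commodity networks.

## VI. Conclusions

For proportional sharing with saturating service rates, a load bound at each node guarantees Strong iISS independently of the size of the network, and bounded bursts are tolerated with linear gain. The largest bound that is valid for all networks of depth at most $d$ is $d^{-2/3+o(1)}$.

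Our upper and lower bounds differ by a factor of order $\log^6d$, and we have not optimized the constants. Closing this gap remains open, as does extending the result to packet networks with random-order service.
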